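# The Exact Small-Reserve Exponent for Two Collaborating Business Lines with Costly Capital Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer with two correlated business lines in the diffusion model, with cheap proportional reinsurance and bounded dividend rates. When capital moves freely between the lines, the dividend value at small reserves is a power of the aggregate reserve. We determine what happens to this power law when a fraction of each transfer is lost. Suppose that the correlation is below the ratio of the smaller to the larger Sharpe ratio, and that transfers are possible in both directions. Then, for costs of any size, the value function is asymptotic at the origin to a constant multiple of an explicit homogeneous function. Its exponent is found by equating an elliptic integral with the logarithmic cost of a round trip, and an explicit rule for rebuilding the reserves is asymptotically optimal. Any positive cost strictly worsens the exponent. Two-way transfers, however costly, strictly improve on the stand-alone exponent, whereas one-way transfers do not. For two-way transfers we also find the exponential rate at which the value approaches its supremum at large reserves.

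## 1 Introduction

The dividend problem of de Finetti (1957) values an insurer by the expected discounted dividends that it can pay before ruin. For one business line with cheap proportional reinsurance, Højgaard and Taksar (1999) show that the value of a small reserve $x$ is a multiple of $x^\gamma$. Here $\gamma=2\beta/(2\beta+\lambda^2)$, where $\beta$ is the discount rate and $\lambda$ is the Sharpe ratio of the line. The exponent measures the cost of distress: the best expected discount factor until a small reserve doubles is $2^{-\gamma}$.

Boonen, Dela Vega and Zou (2025) treat two correlated lines that can inject capital into each other at no cost. When both lines are worth retaining, their exponent has the same form, with $\lambda^2$ replaced by the squared Sharpe ratio $\Lambda_*$ of the best mix of the two risks. Collaboration therefore changes the order of magnitude of the value. To achieve this, each line retains risk in proportion to the *aggregate* reserve, even when its own reserve is empty, so the lines must rescue each other repeatedly. We ask how much of the improvement in the exponent survives when each rescue destroys capital.

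Earlier work does not answer this question. Albrecher, Azcue and Muler (2017) study dividends for collaborating companies without reinsurance. Gu, Steffensen and Zheng (2018) allow proportional transfer costs in a diffusion model, also without reinsurance. Ivanovs and Boxma (2015) find the transform of the survival probability under costly mutual deficit coverage, for independent and uncontrolled compound Poisson lines. The extensions of Boonen, Dela Vega and Zou (2025) to excess-of-loss reinsurance (Boonen and Dela Vega, 2025) and to model uncertainty (Boonen, Dela Vega and Garces, 2026) keep transfers free, which makes the problem one-dimensional. The latter paper lists costly or restricted transfers among possible extensions. With costs the problem is two-dimensional, and an expansion in the cost at fixed reserves does not determine the exponent.

Our method borrows from portfolio choice with transaction costs. Reduction by homogeneity is used by Davis and Norman (1990) and Dumas and Luciano (1991). Integral conditions involving the logarithmic round-trip cost appear in Choi, Sîrbu and Žitković (2013) and Hobson, Tse and Zhu (2019). Herdegen, Hobson and Tse (2024) use the shadow fraction of wealth as a coordinate. Bayraktar and Han (2025) study separate portfolios linked by costly transfers. In our model each line can rescale its own exposure, and this turns the equation in the shadow fraction into a quadratic equation with no derivatives left.

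The main contributions are the following.

1. Suppose that transfers are possible in both directions and that the correlation is below the ratio of the smaller to the larger Sharpe ratio. For every level of cost we prove that $V(x)\sim c_0h(x)^\gamma$ as $x\to0$, and we give $h$, $\gamma$ and an asymptotically optimal rule by quadrature (Theorem 3.2).

2. Under the same assumptions, the costs affect $\gamma$ only through the fraction of capital that survives a round trip. The dependence is strictly monotone, and we find its asymptotics at both ends (Theorem 3.4).

3. In all other cases, including free one-way transfers, the exponent in the open quadrant is that of the better line alone (Proposition 3.6).

4. For two-way transfers and any correlation in $(-1,1)$, we find the exponential rate at which $V$ approaches its supremum along each ray (Theorem 3.7).

We do not obtain a formula for the constant $c_0$, or for $V$ at intermediate reserves.

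Section 2 sets up the model, Section 3 states the results, and Section 4 gives an example. The proofs are in Section 5, and Section 6 concludes.

## 2 Model

Let $W_1,W_2$ be Brownian motions with correlation $\rho\in(-1,1)$, and let $\mathbb F$ be their augmented filtration. Fix $\mu_i,\sigma_i,\bar c_i,a_i,\beta>0$ and $k_i\in[0,1]$ for $i=1,2$. The manager makes three decisions for Line $i$.

1. *Reinsurance.* The line retains a proportion $q_i(t)\in[0,1]$ of its risk.
2. *Capital injection.* The other line has sent it a cumulative amount $L_i(t)$, of which the fraction $k_i$ arrives.
3. *Dividends.* The line pays at rate $C_i(t)\in[0,\bar c_i]$.

**Definition 2.1.** A strategy $u=(q,L,C)$ is *admissible* if it is progressively measurable, respects these bounds, and each $L_i$ is nondecreasing and right-continuous with $L_i(0-)=0$.

The reserves start from $X(0-)=x\in\mathbb R_+^2$ and satisfy

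$$
dX_i=(\mu_iq_i-C_i)\,dt-\sigma_iq_i\,dW_i+k_i\,dL_i-dL_{3-i}. \tag{2.1}
$$

With the first ruin time $\tau=\inf\{t\ge0:\min_iX_i(t)<0\}$, the value function is

$$
V(x)=\sup_u\mathbb E\int_0^\tau e^{-\beta t}\,a\cdot C(t)\,dt. \tag{2.2}
$$

The model of Boonen, Dela Vega and Zou (2025) is the case $k_1=k_2=1$, with ceded proportions $\theta_i=1-q_i$. Our proofs do not use their results.

We call $k=k_1k_2$ the *round-trip efficiency*. Write $E=\mathbb R_+^2\setminus\{0\}$, $|x|=|x_1|+|x_2|$ and $\bar V=a\cdot\bar c/\beta$. Put $n_1=(1,k_1)$ and $n_2=(k_2,1)$, and define

$$
\mathcal A^qf=\sum_i\mu_iq_i\,\partial_if+\frac12\sum_{i,j}\Gamma_{ij}\sigma_i\sigma_jq_iq_j\,\partial_{ij}f,
\qquad \Gamma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
$$

A strategy is *solvent* if it is admissible and $\tau=\infty$. A term discounted at an infinite time is read as zero.

**Proposition 2.2.**

(a) The supremum in (2.2) can be restricted to solvent strategies.

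(b) $V$ is nondecreasing in $x_1,x_2,k_1,k_2$. Moreover, $0<V\le\bar V$ on $E$, and $V(tx)\ge tV(x)$ for $t\in[0,1]$.

(c) If $k>0$ and $x,x'\in E$, then
$$V(x)-V(x')\le \frac{|x-x'|}{\min(k_1,k_2)\,|x|}\,V(x).$$

(d) For any stopping times $T=T^u$,
$$V(x)=\sup_{u\text{ solvent}}\mathbb E\Big[\int_0^Te^{-\beta t}a\cdot C\,dt+e^{-\beta T}V(X(T))\Big].$$

*Proof.* See Appendix A. ∎

## 3 Analytical Solutions

Let $\lambda_i=\mu_i/\sigma_i$, and label the lines so that $\lambda_1\ge\lambda_2$. Define

$$
\omega=1-\rho^2,\qquad s_1=\lambda_1-\rho\lambda_2,\qquad s_2=\lambda_2-\rho\lambda_1,\qquad S=\lambda_1^2+\lambda_2^2-2\rho\lambda_1\lambda_2,
$$

$$
\Lambda_*=\frac S\omega=\lambda_1^2+\frac{s_2^2}{\omega}=\lambda_2^2+\frac{s_1^2}{\omega},\qquad
\gamma_*=\frac{2\beta}{2\beta+\Lambda_*},\qquad \gamma_0=\frac{2\beta}{2\beta+\lambda_1^2}.
$$

The number $\gamma_*$ is the exponent $1-N_1/N_2$ in the main case of Boonen, Dela Vega and Zou (2025). The number $\gamma_0$ is the exponent of Line 1 alone.

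### 3.1 The case of $\rho<\lambda_2/\lambda_1$ and $k>0$

**Assumption 3.1.** $\rho<\lambda_2/\lambda_1$ and $k>0$.

Then $s_1,s_2>0$. For $p\in[0,1]$ and $\Lambda\in(\lambda_1^2,\Lambda_*]$, put $\bar p=1-p$ and $b=\Lambda-p\lambda_1^2-\bar p\lambda_2^2>0$. Define

$$
z=\frac{2b}{b+Sp\bar p+\sqrt{(b+Sp\bar p)^2-4\omega\Lambda b\,p\bar p}},\qquad
K=\frac{z(S-\omega\Lambda z)}{b},\qquad
\phi=\frac{\Lambda K}{2\beta+\Lambda z}, \tag{3.1}
$$

and

$$
\ell(\Lambda)=\int_0^1\phi(p,\Lambda)\,dp. \tag{3.2}
$$

The integrand is rational in $p$ and in the square root of a quartic, so $\ell$ is an elliptic integral.

For a given $\Lambda$, define two shadow prices and an effective reserve by

$$
y_1(p)=e^{\int_p^1(1-t)\phi(t)\,dt},\qquad
y_2(p)=\frac1{k_2}e^{-\int_p^1t\phi(t)\,dt},\qquad
h(x)=\min_{p\in[0,1]}y(p)\cdot x. \tag{3.3}
$$

For $x\in E$, let $p(x)\in[0,1]$ be the unique solution of $p\,y_2(p)x_2=\bar p\,y_1(p)x_1$. With every function of $p$ evaluated at $p(x)$, set

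$$
v^*=\frac{(s_1z+\lambda_1pK,\ s_2z+\lambda_2\bar pK)}{\omega z^2+K},\qquad
q_i^*(x)=\frac{2\beta+\Lambda}{\Lambda}\cdot\frac{v_i^*\,h(x)}{\sigma_i\,y_i}. \tag{3.4}
$$

The *recovery rule* pays no dividends, retains $q^*(X)$, and sends capital to a line only when that line is at zero, in the least amount that keeps it nonnegative. Let $X^*$ be the resulting process, and let $T_r=\inf\{t:h(X^*(t))\ge r\}$. Section 5 shows that all these objects are well defined.

**Theorem 3.2.** Under Assumption 3.1, the following statements hold.

1. The equation
$$\ell(\Lambda)=\ln\frac1{k_1k_2} \tag{3.5}$$
has exactly one solution $\Lambda=\Lambda(k)$ in $(\lambda_1^2,\Lambda_*]$.

2. For this $\Lambda$ and $\gamma=2\beta/(2\beta+\Lambda)$, there is $c_0\in(0,\infty)$ such that
$$\lim_{x\to0,\ x\in E}\frac{V(x)}{h(x)^\gamma}=c_0.$$

3. Let $\varepsilon>0$. For all sufficiently small $r$ and all $x$ with $0<h(x)\le r$, the recovery rule is admissible up to $T_r$, and
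$$\mathbb E\big[e^{-\beta T_r}V(X^*(T_r))\big]\ge(1-\varepsilon)V(x).$$

**Remark 3.3.** If $k=1$, then $\Lambda=\Lambda_*$, $K=0$ and $h(x)=x_1+x_2$. In this case $q^*$ is the small-reserve retention of Boonen, Dela Vega and Zou (2025). For every $k>0$, both components of $q^*$ are positive on the axes. Thus an empty line keeps retaining risk, however expensive its rescue.

The theorem also describes a large portfolio with fixed capital. Multiplying all $\mu_i,\sigma_i,\bar c_i$ by $N$ changes the value to $NV(x/N)\sim c_0N^{1-\gamma}h(x)^\gamma$.

**Theorem 3.4.** Under Assumption 3.1, $k\mapsto\Lambda(k)$ is a strictly increasing bijection from $(0,1]$ onto $(\lambda_1^2,\Lambda_*]$. It has the following properties.

1. As $k\uparrow1$,
$$\Lambda_*-\Lambda(k)\sim\frac{s_1s_2}{(1-\gamma_*)(1-\rho^2)^{3/2}\arccos(-\rho)}\,(1-k).$$

2. As $k\downarrow0$, we have $\Lambda(k)-\lambda_1^2=k^{\nu+o(1)}$, where
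$$
\nu=\frac{2\beta(1-\rho)+\lambda_1(\lambda_1-\lambda_2)}{\lambda_1(\lambda_2-\rho\lambda_1)}\quad\text{if }\lambda_1>\lambda_2,
\qquad \nu=\frac{\beta}{\lambda_1^2}\quad\text{if }\lambda_1=\lambda_2.
$$

3. For $k<1$, we have $\Lambda(k)\le\lambda_1^2+(\lambda_1+\lambda_2)^2/\ln(1/k)$.

**Remark 3.5.** For $0<k<1$ we have $\gamma_*<\gamma<\gamma_0$. As the reserves vanish, an arbitrarily small cost therefore destroys a fraction of the frictionless value that tends to one.

Item 3 limits the benefit of hedging. As $\rho\downarrow-1$, the frictionless exponent $\gamma_*$ tends to zero, while $\gamma$ stays bounded away from zero for each fixed $k<1$.

### 3.2 Remaining cases

**Proposition 3.6.** Suppose that $k=0$ or $\rho\ge\lambda_2/\lambda_1$. Then, for every $x\in E$ with $x_1>0$,
$$\lim_{\varepsilon\downarrow0}\frac{\ln V(\varepsilon x)}{\ln\varepsilon}=\gamma_0.$$

In particular, suppose that $\rho<\lambda_2/\lambda_1$ and that the reserves tend to zero along such a ray. Two-way transfers that lose 99% of each payment then outperform free one-way transfers by an unbounded factor.

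### 3.3 Large reserves

For $\zeta\in\mathbb R_+^2$, define

$$
H(\zeta)=\bar c\cdot\zeta+\min\Big\{\tfrac12v^\top\Gamma v-\lambda\cdot v:\ 0\le v_i\le\sigma_i\zeta_i,\ i=1,2\Big\}. \tag{3.6}
$$

The objective and the constraints are jointly convex in $(\zeta,v)$, so $H$ is convex. Also, $H(0)=0$ and $\bar c\cdot\zeta-\Lambda_*/2\le H(\zeta)\le\bar c\cdot\zeta$. Hence $H(\eta n_i)=\beta$ has a unique solution $\eta=\eta_i>0$.

**Theorem 3.7.** Let $k>0$ and $\rho\in(-1,1)$. For every $x\in E$,
$$
\lim_{t\to\infty}-\frac1t\ln\big(\bar V-V(tx)\big)=I(x):=\min\{\eta_1(x_1+k_1x_2),\ \eta_2(k_2x_1+x_2)\}.
$$

**Remark 3.8.** Only the two extreme exchange rates matter at large reserves. The same two rates occur in the net profit condition of Ivanovs and Boxma (2015). If $\rho<\lambda_2/\lambda_1$ and $\bar c$ is small enough, the constraints in (3.6) are slack at $\eta_in_i$, and
$$I(x)=\Big(\beta+\frac{\Lambda_*}2\Big)\min_i\frac{n_i\cdot x}{n_i\cdot\bar c}.$$
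The full frictionless quantity $\Lambda_*$ then appears at every level of cost, in contrast with Theorem 3.2.

## 4 Numerical Example

We use the negatively correlated example of Boonen, Dela Vega and Zou (2025). After relabeling the lines, it has $\lambda_1=8/3$, $\lambda_2=2$, $\rho=-0.6$ and $\beta=0.5$. The intermediate values of $k=e^{-\ell(\Lambda)}$ below come from five-point Newton–Cotes quadrature. They are not used in any proof.

| $k$ | 1 | 0.88 | 0.64 | 0.33 | 0.16 | 0 |
|---|---|---|---|---|---|---|
| $\Lambda$ | 27.36 | 24 | 19 | 14 | 11.5 | 7.11 |
| $\gamma$ | 0.035 | 0.040 | 0.050 | 0.067 | 0.080 | 0.123 |
| $(\Lambda-\lambda_1^2)/(\Lambda_*-\lambda_1^2)$ | 1 | 0.83 | 0.59 | 0.34 | 0.22 | 0 |

A loss of 20% in each direction gives $k=0.64$. The insurer then keeps about 59% of the gain in squared Sharpe ratio that free collaboration provides.

## 5 Proofs of the Main Results

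### 5.1 Proof of Theorems 3.2 and 3.4

Assumption 3.1 holds throughout this subsection. We first solve the homogeneous equation obtained by dropping dividends and the bounds on $q$. We then show that its solution governs $V$ near the origin.

#### Solving for $\Lambda$.

Define
$$
B=\begin{pmatrix}\bar p^2&-\rho p\bar p\\-\rho p\bar p&p^2\end{pmatrix},\qquad A=\Gamma+KB,\qquad
D(p)=\frac{p^2s_2^2+\bar p^2s_1^2-2\rho p\bar p\,s_1s_2}{\omega}.
$$
The matrix $B$ is positive semidefinite, and $D>0$ on $[0,1]$.

**Lemma 5.1.** The functions $z,K,\phi$ are smooth in a neighborhood of $[0,1]\times(\lambda_1^2,\Lambda_*]$. On this set the following hold.

(a) $0<z\le1$ and $z=1-p\bar pK$. Also, $K\ge0$, with equality exactly when $\Lambda=\Lambda_*$.

(b) $A$ is positive definite, $Av^*=\lambda$, $\lambda\cdot v^*=\Lambda$, and $v_1^*,v_2^*>0$.

(c) $\phi$ is strictly decreasing in $\Lambda$, and $0\le\phi\le S/b$.

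*Proof.* Consider the concave polynomial
$$Q(t)=p\bar p\,t(S-\omega\Lambda t)-(1-t)b.$$
It satisfies $Q(0)<0$ and $Q(1)=p\bar p\,\omega(\Lambda_*-\Lambda)\ge0$. If $Q(1)>0$ or $p\bar p=0$, then $Q$ has exactly one root in $[0,1]$. This root is positive and simple, and it is the smallest root.

If $\Lambda=\Lambda_*$, then $Q(t)=(t-1)(b-Sp\bar p\,t)$. In this case $\omega b=ps_2^2+\bar ps_1^2$. Since $\omega S=s_1^2+s_2^2+2\rho s_1s_2$, we obtain
$$b-Sp\bar p=D(p)>0\qquad\text{at }\Lambda=\Lambda_*. \tag{5.1}$$
So the same conclusion holds, with root $1$.

In every case the radicand in (3.1) is positive and $z$ is this root. This proves smoothness. The equation $Q(z)=0$ reads $p\bar pK=1-z$. Also, $S-\omega\Lambda z=\omega(\Lambda_*-\Lambda z)$ is nonnegative and vanishes exactly when $\Lambda=\Lambda_*$. This proves (a).

Since $K\ge0$, the matrix $A$ is positive definite. By (a),
$$
A=\begin{pmatrix}z+\bar pK&\rho z\\ \rho z&z+pK\end{pmatrix},\qquad \det A=\omega z^2+K.
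$$
Inverting $A$ gives $A^{-1}\lambda=v^*$, whose components are positive by (3.4). Since $Kb=Sz-\omega\Lambda z^2$,
$$\lambda\cdot v^*=\frac{Sz+K(\Lambda-b)}{\omega z^2+K}=\Lambda.$$
This proves (b).

For (c), fix $p$ and take $\Lambda<\Lambda'$, with primes marking the values at $\Lambda'$. By (b), $\Lambda=\lambda^\top(\Gamma+KB)^{-1}\lambda$, and this expression is nonincreasing in $K$. Hence $K>K'$ and $z\le z'$.

The function $t\mapsto t\,\lambda^\top(\Gamma+tB)^{-1}\lambda$ vanishes at zero and equals $\lambda^\top(\Gamma/t+B)^{-1}\lambda$ for $t>0$. It is therefore strictly increasing, so $\Lambda K>\Lambda'K'$. Together with $\Lambda z\le\Lambda'z'$, this gives $\phi>\phi'$. Finally,
$$\phi=\frac{\Lambda z}{2\beta+\Lambda z}\cdot\frac{S-\omega\Lambda z}{b}\le \frac Sb. \qquad ∎$$

**Lemma 5.2.** We have $\ell(\Lambda_*)=0$ and
$$
\ell'(\Lambda_*)=-\frac{(1-\gamma_*)\,\omega^{3/2}\arccos(-\rho)}{s_1s_2},\qquad
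\lim_{\delta\downarrow0}\frac{\ell(\lambda_1^2+\delta)}{\ln(1/\delta)}=\frac1\nu.
$$

*Proof.* At $\Lambda_*$ we have $K=0$ and $z=1$, so $\ell(\Lambda_*)=0$. Differentiate $Kb=z(S-\omega\Lambda z)$ and $z=1-p\bar pK$ in $\Lambda$ at this point. By (5.1), $\partial_\Lambda K=-\omega/D$, and hence $\partial_\Lambda\phi=-(1-\gamma_*)\omega/D$. The substitution $t=ps_2/(\bar ps_1)$ gives
$$
\int_0^1\frac{dp}{D(p)}=\frac{\omega}{s_1s_2}\int_0^\infty\frac{dt}{t^2-2\rho t+1}=\frac{\sqrt\omega\,\arccos(-\rho)}{s_1s_2}.
$$
This proves the formula for $\ell'(\Lambda_*)$.

Now let $\Lambda=\lambda_1^2+\delta$, so that $b=\delta+\bar p(\lambda_1^2-\lambda_2^2)$. By Lemma 5.1(c), the range $\bar p\le\delta$ contributes at most $S$ to $\ell$. On the range $\delta\le\bar p\le\frac12$, substitute $\bar p=\delta^{t}$. This gives
$$
\int_{1/2}^1\phi\,dp=O(1)+\ln\frac1\delta\int_{\ln2/\ln(1/\delta)}^1\frac{\Lambda(1-z)}{p\,(2\beta+\Lambda z)}\bigg|_{\bar p=\delta^t}\,dt.
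$$
The last integrand is bounded by $\Lambda_*/\beta$.

Fix $t\in(0,1)$ and divide $Q(z)=0$ by $\bar p$. Since $\bar p\to0$ and $\delta/\bar p\to0$, every limit point of $z$ solves
$$z(S-\omega\lambda_1^2z)=(1-z)(\lambda_1^2-\lambda_2^2).$$
The roots of this equation are
$$z_0=\frac{\lambda_1-\lambda_2}{(1-\rho)\lambda_1}\in[0,1)\qquad\text{and}\qquad\frac{\lambda_1+\lambda_2}{(1+\rho)\lambda_1}>1.$$
Thus $z\to z_0$, and dominated convergence yields
$$
\frac{1}{\ln(1/\delta)}\int_{1/2}^1\phi\,dp\ \longrightarrow\ \frac{\lambda_1^2(1-z_0)}{2\beta+\lambda_1^2z_0}=\frac{\lambda_1s_2}{2\beta(1-\rho)+\lambda_1(\lambda_1-\lambda_2)}.
$$
If $\lambda_1>\lambda_2$, the integral over $[0,\frac12]$ stays bounded, because $\phi\le S/b$. If $\lambda_1=\lambda_2$, it equals the integral over $[\frac12,1]$ by symmetry. In both cases the total limit is $1/\nu$. ∎

By these two lemmas, $\ell$ is a continuous, strictly decreasing bijection from $(\lambda_1^2,\Lambda_*]$ onto $[0,\infty)$. This proves Theorem 3.2(1) and the first assertion of Theorem 3.4. Items 1 and 2 of Theorem 3.4 follow by inverting Lemma 5.2. Item 3 follows from $\ell(\Lambda)\le S/(\Lambda-\lambda_1^2)$ and $S\le(\lambda_1+\lambda_2)^2$.

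#### Deriving the analytical solution.

From now on, $\Lambda$ solves (3.5) and $\Phi=h^\gamma$.

**Lemma 5.3.** The functions $p(\cdot)$ and $h$ are smooth on $E$, up to the axes. They are homogeneous of degrees zero and one, respectively, and $\nabla h(x)=y(p(x))$. Moreover:

(a) $k_1\partial_1h\le\partial_2h$, with equality on $\{x_1=0\}$. Likewise, $k_2\partial_2h\le\partial_1h$, with equality on $\{x_2=0\}$.

(b) $\mathcal A^q\Phi\le\beta\Phi$ on $E$ for all $q\in\mathbb R^2$, with equality exactly at $q=q^*(x)$.

*Proof.* Put $\xi(p)=(\bar py_1,-py_2)$, so that $y'=-\phi\,\xi$. The function $G(p,x)=-\xi(p)\cdot x$ satisfies $G(0,x)\le0\le G(1,x)$ and
$$\partial_pG=(1+\bar p^2\phi)y_1x_1+(1+p^2\phi)y_2x_2>0.$$
It therefore has a unique zero $p(x)$, which is smooth by the implicit function theorem. This zero equals $0$ exactly when $x_1=0$, and it equals $1$ exactly when $x_2=0$.

Since $\partial_p(y\cdot x)=\phi G$, the minimum in (3.3) is attained at $p(x)$, and $\nabla h=y(p(x))$. Homogeneity is immediate from the definitions.

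The ratio $y_1/y_2=k_2\exp\int_p^1\phi$ is nonincreasing in $p$. It equals $k_2$ at $p=1$ and, by (3.5), equals $1/k_1$ at $p=0$. This proves (a).

At $p=p(x)$ we have $y_1x_1=ph$ and $y_2x_2=\bar ph$, so $\partial_pG=(1+p\bar p\phi)h$. Lemma 5.1(a) gives $1+p\bar p\phi=(2\beta+\Lambda)/(2\beta+\Lambda z)$. Consequently,
$$
\nabla p=\frac{\xi}{(1+p\bar p\phi)h},\qquad \nabla^2h=-(1-\gamma)K\,\frac{\xi\xi^\top}{h}, \tag{5.2}
$$
and
$$
\nabla\Phi=\frac{\gamma\Phi}{h}\,y,\qquad \nabla^2\Phi=-\frac{\gamma(1-\gamma)\Phi}{h^2}\big(yy^\top+K\xi\xi^\top\big).
$$
Set $v_i=(1-\gamma)\sigma_iq_iy_i/h$. Using $\gamma/(1-\gamma)=2\beta/\Lambda$ and Lemma 5.1(b), we find
$$
\mathcal A^q\Phi-\beta\Phi=\frac{\beta\Phi}{\Lambda}\big(2\lambda\cdot v-v^\top Av-\Lambda\big)=-\frac{\beta\Phi}{\Lambda}(v-v^*)^\top A(v-v^*).
$$
Since $v=v^*$ is equivalent to $q=q^*(x)$, this proves (b). ∎

#### Constructing the reserve process.

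We use two standard facts.

- A scalar stochastic differential equation with Lipschitz coefficients, reflected at the ends of a compact interval, has a unique strong solution (Tanaka, 1979).
- Suppose that a diffusion has smooth, uniformly elliptic coefficients near a smooth path from its starting point. Then, on a finite time interval, it stays within any given distance of that path with positive probability (Stroock and Varadhan, 1972).

**Lemma 5.4.** Let $x\in E$, and disregard the bound $q_i\le1$. Equation (2.1) with $C=0$ and $q=q^*(X)$ has a continuous solution $X^*$ in $E$ for all times, in which $L_i$ is continuous and increases only when $X_i^*=0$. The solution started from $\varepsilon x$ is $\varepsilon X^*$. If $h(x)<r$, then
$$\mathbb E\big[e^{-\beta T_r}\Phi(X^*(T_r))\big]=\Phi(x). \tag{5.3}$$
Moreover, $\mathbb P(T_r<\infty,\ X^*(T_r)\in O)>0$ for every nonempty relatively open subset $O$ of $\{h=r\}$.

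*Proof.* The map $x\mapsto(\ln h,p)$ is a diffeomorphism from $E$ onto $\mathbb R\times[0,1]$, with inverse $x=h\,(p/y_1,\bar p/y_2)$. Since $q^*$ is homogeneous of degree one, the drift and diffusion coefficients in these coordinates are smooth functions of $p$ alone.

On $\{x_1=0\}$, the transfer direction $(k_1,-1)$ has zero derivative of $h$ and positive derivative of $p$, by Lemma 5.3(a) and (5.2). On $\{x_2=0\}$, the direction $(-1,k_2)$ has zero derivative of $h$ and negative derivative of $p$. The equation for $p$ is therefore a scalar reflected equation on $[0,1]$. We solve it, integrate to obtain $\ln h$, and map back to $E$. This gives $X^*$ and $L$, together with the scaling property.

By Lemma 5.3, $e^{-\beta t}\Phi(X^*(t))$ is a local martingale. It is bounded up to $T_r$ and tends to zero on $\{T_r=\infty\}$. This proves (5.3).

Since $q_1^*,q_2^*>0$ on $E$, the occupation times formula shows that $X^*$ spends zero time on the axes. So for some $t>0$, with positive probability, $t<T_r$ and $X^*(t)$ is in the open quadrant. From any such position there is a smooth path in the open quadrant that meets $\{h=r\}$ only once, at a point of $O$, and crosses it. The diffusion is uniformly elliptic near this path because $|\rho|<1$. The Markov property and the support theorem give the last assertion. ∎

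#### Establishing the bounds for $V$.

By Proposition 2.2, $V$ is positive and continuous on $E$. Let $m(r)$ and $M(r)$ be the minimum and maximum of $V/\Phi$ on the compact curve $\{h=r\}$.

Choose $r_0>0$ so that $q_1^*,q_2^*\le1$ on $\{0<h\le r_0\}$. Since $\partial_i\Phi=\gamma h^{\gamma-1}y_i$, we can then choose $r_1\in(0,r_0]$ so that
$$m(r_0)\,\partial_i\Phi\ge a_i\quad\text{on }\{0<h\le2r_1\},\qquad i=1,2. \tag{5.4}$$

**Lemma 5.5.** If $0<h(x)\le r\le r_1$, then
$$
m(r)\Phi(x)\le\mathbb E\big[e^{-\beta T_r}V(X^*(T_r))\big]\le V(x)\le M(r)\Phi(x). \tag{5.5}
$$

*Proof.* The case $h(x)=r$ is trivial, so let $h(x)<r$. For any $r\le r_0$, the recovery rule is admissible up to $T_r$. The first two inequalities therefore follow, for all $r\le r_0$, from (5.3) and Proposition 2.2(d). Applied at level $r_0$, they give $M(r)\ge m(r)\ge m(r_0)$.

For the last inequality, take any solvent strategy and let $T=\inf\{t:h(X(t))\ge r\}$. By Lemma 5.3(a), transfers do not increase $h$. For a jump, this follows by integrating $\nabla h$ along the jump. Hence $h(X)\le r$ up to and including time $T$, with equality at $T$ when $T<\infty$.

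Put $\Phi_\varepsilon=\Phi(\,\cdot+(\varepsilon,\varepsilon))$, where $\varepsilon>0$ is so small that the shift maps $\{h\le r\}$ into $\{h\le2r_1\}$. Consider
$$M(r)e^{-\beta t}\Phi_\varepsilon(X(t))+\int_0^te^{-\beta s}a\cdot C\,ds,$$
stopped at $T$. In Itô's formula, the drift is nonpositive by Lemma 5.3(b) and (5.4). The transfer terms are nonpositive by Lemma 5.3(a). The process is therefore a bounded supermartingale.

Since $V\le M(r)\Phi_\varepsilon$ on $\{h=r\}$, we obtain
$$\mathbb E\Big[\int_0^Te^{-\beta t}a\cdot C\,dt+e^{-\beta T}V(X(T))\Big]\le M(r)\Phi_\varepsilon(x).$$
Let $\varepsilon\downarrow0$ and apply Proposition 2.2(d). ∎

#### Showing that the bounds meet.

By (5.5), $m$ is nonincreasing and $M$ is nondecreasing on $(0,r_1]$. Their limits at zero satisfy $0<m_0\le M_0<\infty$. We show that $m_0=M_0$.

The functions $V_\varepsilon(x)=\varepsilon^{-\gamma}V(\varepsilon x)$ are locally uniformly bounded on $E$ as $\varepsilon\downarrow0$, by (5.5). They are locally equicontinuous by Proposition 2.2(c). Along some sequence $\varepsilon\downarrow0$, they therefore converge locally uniformly to a continuous function $U$.

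On $\{h=r\}$, the extreme values of $V_\varepsilon/\Phi$ are $m(\varepsilon r)$ and $M(\varepsilon r)$. Hence $U/\Phi$ has minimum $m_0$ and maximum $M_0$ on *every* curve $\{h=r\}$.

Choose $x$ with $h(x)=1$ and $U(x)=m_0\Phi(x)$, and start $X^*$ from $x$. For $2\varepsilon\le r_1$, the middle inequality in (5.5) and the scaling property give
$$V_\varepsilon(x)\ge\mathbb E\big[e^{-\beta T_2}V_\varepsilon(X^*(T_2))\big].$$
Pass to the limit, and subtract $m_0$ times (5.3). This yields
$$0\ge\mathbb E\big[e^{-\beta T_2}(U-m_0\Phi)(X^*(T_2))\big].$$

The function $U-m_0\Phi$ is continuous and nonnegative. By the last assertion of Lemma 5.4, it must vanish on all of $\{h=2\}$. Thus $M_0=m_0$.

Theorem 3.2(2) now follows from (5.5), with $c_0=m_0$. The expectation in Theorem 3.2(3) is at least $V(x)\,m(r)/M(r)$, again by (5.5). Since $m(r)/M(r)\to1$ as $r\downarrow0$, the proof is complete. ∎

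### 5.2 Proof of Proposition 3.6

For the lower bound, put $r=(1-\gamma_0)\sigma_1/\lambda_1$ and suppose that $0<x_1\le r$. Use $q_1=X_1/r$ and $q_2=0$, with no dividends or transfers, until $X_1$ reaches $r$. Up to that time, $e^{-\beta t}X_1^{\gamma_0}$ is a bounded martingale. Proposition 2.2 gives
$$V(x)\ge(x_1/r)^{\gamma_0}V(r,0).$$

For the upper bound, first let $\rho<\lambda_2/\lambda_1$ and $k=0$. Replacing each $k_i$ by $\max(k_i,\delta)$ cannot decrease $V$. By Theorems 3.2 and 3.4, the new value is $O(|x|^{\gamma_\delta})$ near zero, where $\gamma_\delta\to\gamma_0$ as $\delta\downarrow0$. Together with the lower bound, this proves the claim in this case.

Now let $\rho\ge\lambda_2/\lambda_1$. For $v\in\mathbb R_+^2$,
$$2\lambda\cdot v-v^\top\Gamma v\le2\lambda_1(v_1+\rho v_2)-(v_1+\rho v_2)^2\le\lambda_1^2.$$
Taking $v_i=(1-\gamma_0)\sigma_iq_i/|x|$ shows that $\Psi(x)=|x|^{\gamma_0}$ satisfies $\mathcal A^q\Psi\le\beta\Psi$ for $q\in[0,1]^2$. Transfers do not increase $\Psi$.

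Choose $M\ge\bar V$ with $M\partial_i\Psi\ge a_i$ on $\{0<|x|\le2\}$. The supermartingale argument of Lemma 5.5, stopped on $\{|x|=1\}$, gives $V\le M\Psi$ on $\{|x|\le1\}$. ∎

### 5.3 Proof of Theorem 3.7

#### Bounding the shortfall from below.

Fix $j\in\{1,2\}$ and put $\zeta=\eta_jn_j$. Choose $\varepsilon>0$ with $\varepsilon\zeta_i\le a_i$ for both $i$, and let $U(x)=\bar V-\varepsilon e^{-\zeta\cdot x}$. Transfers do not increase $U$, because $n_j\cdot(k_1,-1)\le0$ and $n_j\cdot(-1,k_2)\le0$.

Since $H(\zeta)=\beta$, every feasible pair $(q,C)$ satisfies
$$
\mathcal A^qU-C\cdot\nabla U-\beta U+a\cdot C\le\sum_i(\bar c_i-C_i)\big(\varepsilon\zeta_ie^{-\zeta\cdot x}-a_i\big)\le0.
$$
The function $U$ is bounded on $\mathbb R_+^2$, so Itô's formula along solvent strategies gives $V\le U$. As this holds for both $j$, the upper limit in the theorem is at most $I(x)$.

#### Bounding the shortfall from above.

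Suppose first that $k<1$. Put
$$\bar\alpha_1=\min(\eta_1,\eta_2/k_1),\qquad \bar\alpha_2=\min(\eta_2,\eta_1/k_2).$$
Componentwise, $n_1/k_1\ge n_2$ and $n_2/k_2\ge n_1$. Hence $I(x)=\min_i\bar\alpha_in_i\cdot x$ on $\mathbb R_+^2$. We also have $k_1\le\bar\alpha_2/\bar\alpha_1\le1/k_2$.

Choose positive $\alpha_i\le\bar\alpha_i$, arbitrarily close to $\bar\alpha_i$, with $k_1<\alpha_2/\alpha_1<1/k_2$. Set $l_i(x)=\alpha_in_i\cdot x$. Let $\chi$ be a smooth convex function with $\chi(t)=|t|$ for $|t|\ge1$. For $\delta\in(0,1)$ and $N>0$, define
$$F=(1-\delta)\Big[\frac{l_1+l_2}{2}-\frac N2\,\chi\Big(\frac{l_1-l_2}{N}\Big)\Big].$$
This function has three properties.

1. The gradient $\nabla F$ is $1-\delta$ times a convex combination of $\alpha_1n_1$ and $\alpha_2n_2$. By convexity of $H$, we have $H(\nabla F)\le(1-\delta)\beta$.
2. Uniformly in $x$, $\nabla^2F=O(1/N)$.
3. For some $R>0$, $\nabla F$ is parallel to $n_i$ on $\{x\in E:x_i=0,\ |x|\ge R\}$. Indeed, on that axis $l_{3-i}-l_i$ is a positive multiple of $|x|$.

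If $k=1$, take $l_1=l_2=I$ and $F=(1-\delta)I$. This linear function has the same three properties.

Let $v(x)$ be the minimizer in (3.6) at $\zeta=\nabla F(x)$, and put $q_i(x)=v_i(x)/(\sigma_i\partial_iF(x))$. Then $q(x)$ minimizes over $[0,1]^2$ a uniformly strongly convex quadratic whose coefficients are Lipschitz in $x$. So $q$ is Lipschitz. For $N$ large, properties 1 and 2 give
$$
(\mathcal A^{q(x)}-\bar c\cdot\nabla-\beta)e^{-F}=e^{-F}\big(H(\nabla F)-\beta+O(1/N)\big)\le0. \tag{5.6}
$$

Starting from $|x|>R$, retain $q(X)$, pay $C=\bar c$, and make minimal transfers on the axes until $T=\inf\{t:|X(t)|\le R\}$. After $T$, cede all risk and stop all payments.

To construct this strategy, reflect at one axis until the other is hit, and then exchange their roles. Each stage has a strong solution, because the coefficients and the one-dimensional Skorokhod map are Lipschitz. Before $T$, a passage from one axis to the other requires the reflected coordinate to rise by at least $R$. Its drift and volatility are bounded, so only finitely many stages occur in finite time.

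By property 3, the transfers contribute nothing to Itô's formula for $e^{-F(X)}$. By (5.6), the process $e^{-\beta t-F(X(t))}$ stopped at $T$ is a supermartingale. Therefore
$$
\bar V-V(x)\le\bar V\,\mathbb Ee^{-\beta T}\le\bar V\exp\Big(\max_{x'\in E,\ |x'|=R}F(x')-F(x)\Big).
$$
Since $F(tx)/t\to(1-\delta)\min_il_i(x)$, the lower limit in the theorem is at least this number. Letting $\delta\downarrow0$ and $\alpha_i\to\bar\alpha_i$ completes the proof. ∎

## 6 Conclusion

When both lines are worth retaining and capital can move in both directions, a distressed insurer has the exponent of a single line with squared Sharpe ratio $\Lambda(k)$, determined by (3.5). As the round-trip efficiency rises from zero to one, $\Lambda(k)$ rises strictly from the value for the better line to the value for the best mix. The improvement in the exponent requires support in both directions. At large reserves, the decay rate involves only the two extreme exchange rates.

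The dividend boundaries at intermediate reserves remain undetermined. So does the exponent for three or more lines, where the homogeneous equation has more than one variable.

## Appendix A. Proof of Proposition 2.2

(a) Given a strategy, cancel any transfer at $\tau$. From then on, set $q=C=0$ and make no transfers. The reserves stay at $X(\tau-)\in\mathbb R_+^2$, and the reward is unchanged.

(b) A solvent strategy remains solvent when any $x_i$ or $k_i$ is increased. Paying out a positive reserve under full reinsurance shows that $V>0$ on $E$. The bounds on the dividend rates give $V\le\bar V$. If $(q,L,C)$ is solvent from $x$, then $(tq,tL,tC)$ is solvent from $tx$ and earns $t$ times the reward.

(c) Put $\eta=|x-x'|/(\min(k_1,k_2)|x|)$. We may assume that $\eta<1$. The vector $w=x'-(1-\eta)x$ satisfies
$$n_i\cdot w\ge-|x-x'|+\eta\min(k_1,k_2)|x|=0,\qquad i=1,2.$$
If $w_i<0$, this says that $-w_i/k_i\le w_{3-i}$. Sending $-w_i/k_i$ to Line $i$ then moves $x'$ to a point that dominates $(1-\eta)x$. If $w\ge0$, no transfer is needed. In either case, (b) gives $V(x')\ge(1-\eta)V(x)$.

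(d) By (b), $V(x)$ is the supremum of $V(x')$ over the rational points $0\le x'\le x$. Hence $V$ is Borel measurable. Conditionally on $\mathcal F_T$, the part of a solvent strategy after $T$ is a solvent strategy from $X(T)$ for the shifted Brownian motions. Its conditional reward is at most $V(X(T))$, which proves "$\le$".

For "$\ge$", fix $\varepsilon\in(0,1)$. Enumerate the rational points of $\mathbb R_+^2$, and choose an $\varepsilon$-optimal solvent strategy for each. At time $T$, switch to the strategy of the first point $x'$ with $(1-\varepsilon)X(T)\le x'\le X(T)$, driven by the shifted Brownian motions. The combined strategy is solvent. By (b), its conditional reward after $T$ is at least $(1-\varepsilon)V(X(T))-\varepsilon$. Let $\varepsilon\downarrow0$. ∎
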